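\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathtt{dist}}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\Mean}{\mathtt{Mean}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\LP}{\mathtt{LP}}
\newcommand{\Grid}{\mathtt{Grid}}
\newcommand{\Sopt}{S_{\mathtt{opt}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis For $k$-Sparse Wasserstein Barycenter With Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse Wasserstein Barycenter (WB) summarizes several distributions by $k$ weighted points. For the version with outliers, Yang and Ding proved that an $\alpha$-approximate $k$-means algorithm, followed by linear programming, gives a bi-criteria approximation with factor $(2+\sqrt{\alpha})^2$. We give a short and elementary proof of their theorem. It moves each point of the optimal barycenter to the nearest computed center and keeps the optimal flows, so the outliers never change. The proof yields the smaller factor $1+(1+\sqrt{\alpha})^2$, which is best possible under the same hypotheses. The same step also gives their exactly $k$-sparse variant and their $(1+\epsilon)$-approximation in low dimensions.
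\end{abstract}

\section{Introduction}
\label{sec-intro}

Let $P$ and $Q$ be finite subsets of $\mathbb{R}^d$ whose weights $w_P(\cdot)$ and $w_Q(\cdot)$ add up to $n$ and $n-z$. A \textbf{flow} from $P$ to $Q$ is a matrix $f\geq 0$ with column sums $\sum_p f(p,q)=w_Q(q)$ and row sums $\sum_q f(p,q)\leq w_P(p)$. The row sums are the \emph{inliers} of $P$, and the $z$ units left behind are its \emph{outliers}. The \textbf{Wasserstein distance with $z$ outliers} is given by
\begin{equation}
\mathcal{W}_{-z}^2(P,Q)=\min_f\sum_{p,q}f(p,q)\|p-q\|^2 .
\end{equation}
Given $P_1,\dots,P_m$, the problem of \textbf{$k$-sparse WB with outliers} asks for a set of $k$ weighted points that minimizes the average of these squared distances.

Yang and Ding~\cite{YD24} introduced this problem together with a clustering based LP algorithm. It clusters each $P_j$, optimizes the weights on the resulting centers, and returns the best of the $m$ candidates. Their main theorem bounds its approximation factor by $(2+\sqrt{\alpha})^2$, where $\alpha$ is the factor of the clustering subroutine.

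Their proof regards the centers as a distribution, weighted by the cluster sizes. That distribution has outliers of its own, which depend on what it is compared with. The proof therefore passes through several sets of induced inliers, and links them by the triangle inequality for the Wasserstein distance and by its monotonicity under removal of mass. It also needs an iterated exchange argument about optimal clusterings with outliers.

We ignore the cluster sizes. The LP may put any weights on the centers, so we let the centers inherit the weights and the flows of the optimal barycenter. \textbf{This has the following consequences.}
\begin{itemize}
\item The main theorem follows from the centroid identity, one use of Minkowski's inequality, and the observation that the farthest points can be made centers (Theorem~\ref{the-1}). We use nothing about the Wasserstein distance beyond its definition. The algorithm and its hypotheses are unchanged, and the factor drops to $1+(1+\sqrt{\alpha})^2$; for $\alpha=1$ this is $5$ in place of $9$.
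\item The other two theorems in the body of~\cite{YD24} follow from the same lemma. They concern an exactly $k$-sparse output (Theorem~\ref{the-2}) and a $(1+\epsilon)$-approximation in low-dimensional space (Theorem~\ref{the-3}).
\end{itemize}

\subsection{Related Works}

\textbf{Fair clustering.} The closest earlier argument is due to Bera et al.~\cite[Lemma~4]{BCFN19}, who move every optimal fair center to the nearest unconstrained center. Clustering only the cheapest group is an idea of B\"ohm et al.~\cite{BFLS20}. Both works have no outliers, and both give $(2+\sqrt{\alpha})^2$ for squared distances. We borrow these two ideas. Our observation is that the first one leaves the inliers untouched, which makes the bookkeeping of~\cite{YD24} unnecessary.

\textbf{Wasserstein barycenter.} The centroid identity is folklore in $k$-means clustering (see~\cite{KMN02}). Rounding the centroids of an optimal barycenter to a candidate support underlies Borgwardt's $2$-approximation~\cite{Bor22} and the approximation scheme of Wang and Xie~\cite{WX25}. For $k$-sparse WB without outliers, Song et al.~\cite{SMYD24} obtain the factor $1+4\alpha+O(\epsilon)$, and Cheng et al.~\cite{CMSD26} obtain $1+2\alpha+\epsilon$. These two works also use the centroid identity, but they analyze different algorithms. Since $(1+\sqrt{\alpha})^2\leq 4\alpha$, the case $z=0$ of Theorem~\ref{the-1} shows that the algorithm of~\cite{YD24} already achieves the first of these factors.

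\section{Preliminaries}
\label{sec-pre}

We follow the definitions of~\cite{YD24}, and write $\dist(x,T)=\min_{t\in T}\|x-t\|$.

\begin{definition}[$k$-sparse WB with $z$ outliers]
Let $0\leq z<n$, and let $\mathbb{P}=\{P_1,\dots,P_m\}$, where each finite set $P_j\subset\mathbb{R}^d$ has positive weights $w_j(\cdot)$ of total $n$. Among the sets $S$ of $k$ weighted points with total weight $n-z$, minimize
\begin{equation}
\Cost_{-z}(\mathbb{P},S)=\frac1m\sum_{j=1}^m\mathcal{W}^2_{-z}(P_j,S).
\end{equation}
\end{definition}

Fix an optimal solution $\Sopt$ with weights $w(\cdot)$. The letter $s$ always ranges over its points of positive weight. Let $f_j$ be an optimal flow from $P_j$ to $\Sopt$, and put
\[
c_j=\sum_{p,s}f_j(p,s)\|p-s\|^2,\qquad
\OPT=\Cost_{-z}(\mathbb{P},\Sopt)=\frac1m\sum_{j=1}^m c_j .
\]

\begin{remark}[Fixed support]
For a finite set $T$ and $0\leq y\leq n$, let $\LP_{-y}(T)$ be the minimum of $\Cost_{-y}(\mathbb{P},\cdot)$ over all non-negative weights on $T$ of total $n-y$. This is a linear program in the weights and the $m$ flows.
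\end{remark}

\textbf{$k$-means clustering with $z$ outliers.} A solution on $P_j$ consists of a set $C$ of at most $k$ centers and inlier weights $0\leq u\leq w_j$ of total $n-z$. Its cost is $\sum_p u(p)\,\dist(p,C)^2$, and the optimal cost is $\Mean^k_{-z}(P_j)$. Without outliers, we denote these two quantities by $\mathcal{S}(P_j,C)$ and $\Mean^k(P_j)$.

\section{The Clustering based LP Algorithm}
\label{sec-alg}

\paragraph{The algorithm of Yang and Ding.} Let $w_{\mathtt{min}}$ be the smallest input weight and $\hat z=\lceil z/w_{\mathtt{min}}\rceil$. The subroutine $\mathcal{A}$ is an $\alpha$-approximate clustering algorithm, which may exceed the number of centers by an integer factor $\lambda\geq1$.
\begin{enumerate}[label=\textbf{(\arabic*)}]
\item For each $j$, use $\mathcal{A}$ to find a set $T_j$ of at most $\lambda(k+\hat z)$ centers with $\mathcal{S}(P_j,T_j)\leq\alpha\,\Mean^{k+\hat z}(P_j)$.
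\item For each $j$, compute a weighted set $\tilde T_j$ that attains $\LP_{-z}(T_j)$.
\item Output the cheapest candidate $\tilde T_{j_0}$.
\end{enumerate}

\begin{theorem}
\label{the-1}
The output satisfies
\[
\Cost_{-z}(\mathbb{P},\tilde T_{j_0})\leq\big(1+(1+\sqrt{\alpha})^2\big)\cdot\OPT\leq(2+\sqrt{\alpha})^2\cdot\OPT .
\]
\end{theorem}

The proof uses two lemmas. Lemma~\ref{lem-far} says that $\hat z$ extra centers make up for the outliers; its statement appears in~\cite[Claims 2 and 4]{YD24}, and we prove it directly. Lemma~\ref{lem-move} bounds the price of moving $\Sopt$ onto a given support. For Theorem~\ref{the-1} we need only its case $v=w$.

\begin{lemma}
\label{lem-far}
For every $j$, $\Mean^{k+\hat z}(P_j)\leq\Mean^k_{-z}(P_j)\leq c_j$.
\end{lemma}

\begin{proof}
For the second inequality, take $\Sopt$ as the centers and the row sums of $f_j$ as the inliers.

The first is trivial if $z=0$ or $|P_j|\leq\hat z$. Otherwise, take any solution $(C,u)$ with $z$ outliers, and let $Z$ consist of the $\hat z$ points of $P_j$ farthest from $C$. Since $w_j(Z)\geq z$, the outlier weight outside $Z$, which equals $z-w_j(Z)+u(Z)$, is at most the inlier weight $u(Z)$ inside $Z$. It also lies no farther from $C$. Hence
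\[
\mathcal{S}(P_j,C\cup Z)\leq\sum_{p\notin Z}w_j(p)\,\dist(p,C)^2\leq\sum_p u(p)\,\dist(p,C)^2 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem-move}
For any non-empty finite set $T$ and any weights $0\leq v(s)\leq w(s)$ of total $n-y$,
\[
\LP_{-y}(T)\leq\OPT+\sum_s v(s)\,\dist(s,T)^2 .
\]
\end{lemma}

\begin{proof}
Let $X_s$ be the origin of a random unit of flow into $s$: choose $(j,p)$ with probability $f_j(p,s)/(m\,w(s))$ and set $X_s=p$. With $\sigma_s^2=\E\|X_s-s\|^2$ we have $\OPT=\sum_s w(s)\sigma_s^2$. Moreover $\E X_s=s$, since otherwise a small move of $s$ toward $\E X_s$ would lower the cost. This gives the centroid identity
\[
\E\|X_s-t\|^2=\sigma_s^2+\|s-t\|^2\qquad\text{for all }t\in\mathbb{R}^d .
\]
Now multiply all flows into $s$ by $v(s)/w(s)$ and redirect them to a point $t_s\in T$ nearest to $s$. No row sum increases, and each $t\in T$ receives the same weight $\sum_{s:\,t_s=t}v(s)$ from every $P_j$. So we have a feasible solution of the LP, and its cost is
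\[
\sum_s v(s)\,\E\|X_s-t_s\|^2=\sum_s v(s)\big(\sigma_s^2+\dist(s,T)^2\big)\leq\OPT+\sum_s v(s)\,\dist(s,T)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-1}]
Choose $j$ with $c_j\leq\OPT$. Apply Minkowski's inequality, with the weights $f_j(p,s)$, to
\begin{equation}
\dist(s,T_j)\leq\|s-p\|+\dist(p,T_j). \label{for-tri}
\end{equation}
The column sums of $f_j$ are $w(s)$ and its row sums are at most $w_j(p)$, so
\[
\Big(\sum_s w(s)\,\dist(s,T_j)^2\Big)^{1/2}\leq\sqrt{c_j}+\sqrt{\mathcal{S}(P_j,T_j)}\leq(1+\sqrt{\alpha})\sqrt{c_j},
\]
where the last step uses Lemma~\ref{lem-far}. By Lemma~\ref{lem-move}, $\LP_{-z}(T_j)\leq\OPT+(1+\sqrt{\alpha})^2\,\OPT$, and the output costs at most $\LP_{-z}(T_j)$.
\end{proof}

To get a support of size $k$, Yang and Ding replace $\mathcal{A}$ by a $\beta$-approximate algorithm $\mathcal{B}$ for $k$-means clustering with $z$ outliers, and allow $2z\leq n$ outliers in Steps (2) and (3).

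\begin{theorem}
\label{the-2}
The output of this variant satisfies
\[
\Cost_{-2z}(\mathbb{P},\tilde T_{j_0})\leq\big(1+(1+\sqrt{\beta})^2\big)\cdot\OPT\leq(2+\sqrt{\beta})^2\cdot\OPT .
\]
\end{theorem}

\begin{proof}
Choose $j$ with $c_j\leq\OPT$. Let $(T_j,u)$ be the solution found by $\mathcal{B}$, which costs at most $\beta c_j$ by Lemma~\ref{lem-far}, and let $u^*$ be the row sums of $f_j$. As in~\cite{YD24}, we keep the common inliers, whose weight is
\[
\sum_p\min\{u(p),u^*(p)\}\geq\sum_p\big(u(p)+u^*(p)-w_j(p)\big)=n-2z .
\]
So we can scale down the rows of $f_j$ to get a matrix $g\leq f_j$ of total weight $n-2z$ whose row sums are at most $u$. Let $v\leq w$ be its column sums. Minkowski's inequality for (\ref{for-tri}), now with the weights $g(p,s)$, gives
\[
\Big(\sum_s v(s)\,\dist(s,T_j)^2\Big)^{1/2}\leq\sqrt{c_j}+\sqrt{\beta c_j}.
\]
Lemma~\ref{lem-move} with $y=2z$ finishes the proof.
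\end{proof}

\begin{remark}[Tightness]
The factor in Theorem~\ref{the-1} cannot be lowered, already for $k=1$, $z=0$ and $\lambda=2$. Let $P_j=\{\pm e_j\}\subset\mathbb{R}^m$ with unit weights, so that $\OPT=\Mean^1(P_j)=2$. Then $\mathcal{A}$ may return $T_j=\{\pm(1+\sqrt{\alpha})e_j\}$. For $i\neq j$, all squared distances between $P_i$ and $T_j$ equal $1+(1+\sqrt{\alpha})^2$. So every candidate costs at least $(1-\frac1m)\big(1+(1+\sqrt{\alpha})^2\big)\OPT$.
\end{remark}

\begin{remark}[Any metric and any $l\geq 1$]
Only the centroid identity is specific to squared Euclidean distances. For $l$-th powers of any metric, Minkowski's inequality applied to the same redirected flows gives
$\LP_{-y}(T)^{1/l}\leq\OPT^{1/l}+\big(\sum_s v(s)\,\dist(s,T)^l\big)^{1/l}$.
The other steps hold with the exponent $l$ in place of $2$, and the two factors become $(2+\alpha^{1/l})^l$ and $(2+\beta^{1/l})^l$.
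\end{remark}

\section{The Algorithm in Low-dimensional Space}
\label{sec-low}

By Lemma~\ref{lem-move}, a support gives a $(1+\epsilon)$-approximation as soon as it passes close enough to the points of $\Sopt$. We check this for the support of~\cite{YD24}, which is built from the exponential grids of Har-Peled and Mazumdar~\cite{HM04}. With $\mathbb{B}(q,r)$ denoting a closed ball, let
\[
\Grid(A,r,\eta,H)=\bigcup_{q\in A}\ \bigcup_{h=0}^{H}\Big(q+\frac{\eta\,2^{h-1}r}{\sqrt d}\,\mathbb{Z}^d\Big)\cap\mathbb{B}(q,2^hr).
\]
This set contains $A$, and
\begin{equation}
\dist(x,A)\leq 2^Hr\quad\Longrightarrow\quad
\dist\big(x,\Grid(A,r,\eta,H)\big)\leq\eta\max\{r/2,\ \dist(x,A)\}. \label{for-grid}
\end{equation}
Indeed, take the nearest $q\in A$ and the least $h\geq 0$ with $x\in\mathbb{B}(q,2^hr)$. Rounding the coordinates of $x-q$ toward zero in the $h$-th lattice keeps $x$ in the ball and moves it by at most $\eta2^{h-1}r$.

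\textbf{(1) The anchor points.} Compute $T_j$ by $\mathcal{A}$ as before, and put
\[
\bar r_j=\sqrt{\mathcal{S}(P_j,T_j)/n},\qquad
\hat T_j=\Grid(T_j,\bar r_j,\epsilon_1/\sqrt{\alpha},H),\qquad A=\bigcup_j\hat T_j .
\]
This is the value of $\bar r_j$ used in the proofs of~\cite{YD24}. As there, the outermost balls must cover $P_j$; their choice $H=\lceil\log_2 n\rceil$ ensures this when all weights are at least $1$, and otherwise $H$ is increased as needed. Discarding the points of $\hat T_j$ that are nearest to no point of $P_j$ affects nothing below.

\textbf{(2) The support.} Normalize so that the distances between distinct input points lie in $[1,\Delta]$. Let $\bar G=\Grid(A,1,\epsilon_2,\lceil\log_2\Delta\rceil)$, and output a weighted set $\tilde G$ that attains $\LP_{-z}(\bar G)$.

\begin{theorem}
\label{the-3}
For all $\epsilon_1,\epsilon_2>0$,
\[
\Cost_{-z}(\mathbb{P},\tilde G)\leq(1+20\epsilon_1^2+2\epsilon_2)\cdot\OPT .
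\]
In particular, for $0<\epsilon\leq10$ the choice $\epsilon_1=\epsilon_2=\epsilon/16$ gives the factor $1+\epsilon$.
\end{theorem}

We need one estimate for each $s$, in terms of $X_s$ and $\sigma_s$ from the proof of Lemma~\ref{lem-move}. It includes the case $\dist(s,A)<1/2$, where the finest grid guarantees only an additive error; the proof of~\cite[Lemma~6]{YD24} does not treat this case.

\begin{lemma}
\label{lem-grid}
For every $s$, $\dist(s,\bar G)^2\leq16\,\E\big[\dist(X_s,A)^2\big]+2\epsilon_2\sigma_s^2$.
\end{lemma}

\begin{proof}
Put $D=\dist(s,A)$, $a=\E\|X_s-s\|\leq\sigma_s$ and $b=\E\,\dist(X_s,A)$. Then $\dist(s,\bar G)\leq D\leq a+b$. If $D\leq4b$, the claim follows from Jensen's inequality. Otherwise $D\leq\frac43a$. Let $X_s'$ be an independent copy of $X_s$. Since $\E X_s'=s$ and $\|X_s-X_s'\|\in\{0\}\cup[1,\Delta]$,
\[
a\leq\E\|X_s-X_s'\|\leq\E\|X_s-X_s'\|^2=2\sigma_s^2\leq\Delta^2 .
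\]
Thus $D\leq\frac83\sigma_s^2$ and $D\leq\frac43\sigma_s\leq\Delta$. Multiplying the bound (\ref{for-grid}) by $\dist(s,\bar G)\leq D$ gives
\[
\dist(s,\bar G)^2\leq\epsilon_2\max\{D/2,\ D^2\}\leq2\epsilon_2\sigma_s^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-3}]
By (\ref{for-grid}) and Lemma~\ref{lem-far},
\[
\mathcal{S}(P_j,A)\leq\frac{\epsilon_1^2}{\alpha}\Big(\frac{n\bar r_j^2}{4}+\mathcal{S}(P_j,T_j)\Big)\leq\frac54\epsilon_1^2c_j .
\]
The row sums of $f_j$ are at most $w_j$, so
\[
\sum_s w(s)\,\E\big[\dist(X_s,A)^2\big]\leq\frac1m\sum_j\mathcal{S}(P_j,A)\leq\frac54\epsilon_1^2\,\OPT .
\]
Lemma~\ref{lem-grid} now gives $\sum_s w(s)\,\dist(s,\bar G)^2\leq(20\epsilon_1^2+2\epsilon_2)\,\OPT$, and we conclude by Lemma~\ref{lem-move} with $v=w$.
\end{proof}

\section{Conclusions}

The three guarantees of Yang and Ding come from one inequality: the LP on a support $T$ costs at most $\OPT$ plus the cost of moving $\Sopt$ to $T$. This also determines the exact factor of their first algorithm when bi-criteria subroutines are allowed. A natural next question is whether a different algorithm can carry the factor $1+2\alpha+\epsilon$ of~\cite{CMSD26} over to the setting with outliers.

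\end{document}
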